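# Minimax Nonparametric Regression under Cluster Sampling: The Effective Number of Cluster-Level Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a regression function can be estimated under cluster sampling when the regressors of each cluster lie on a cluster-specific smooth curve or surface. This covers individual-level regressors, cluster-level regressors, and regressors of neither type, such as a stock that accumulates a flow. For arbitrary cluster sizes, we find the minimax rate up to a subpolynomial factor. Under a weak balance condition, which allows cluster sizes to grow at any speed, we find it in closed form, and up to a constant outside explicit exceptional cases. The rate depends on an effective number of cluster-level regressors. This number is often fractional and is determined by the Lie brackets of the directions in which regressors vary within clusters. With large clusters, kernel estimators lose a power of the number of clusters unless all clusters through a point share the same tangent space. One linear estimator attains our rates without knowing the distribution of the regressors. It also gives confidence intervals and uniform bands with finite-sample coverage.

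## 1. Introduction

Many economic datasets consist of $G$ independent clusters that together contain a much larger number $n$ of observations. A nonparametric regression must then be separated from individual noise and from shocks shared within clusters. The basic question is how much information such a sample contains.

Shimizu (2024) studies kernel regression with $d_{\rm ind}$ individual-level regressors, which vary freely within a cluster, and $d_{\rm cls}$ cluster-level regressors, which do not vary at all. He assumes $(\max_g n_g)h^{d_{\rm ind}}=O(1)$, where $n_g$ is the size of cluster $g$ and $h$ is the bandwidth. Clustering then adds a variance term but leaves the rate unchanged. His analysis leaves open the best rate beyond this regime, and whether kernel estimators attain it.

It also raises the question of what makes a regressor cluster-level. Consider age, hours of work, and accumulated experience in a panel of workers. None is constant for a worker. They do not vary freely either, since each worker traces a curve on which experience grows at a speed given by hours.

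We answer these questions for $d$ regressors that lie, in each cluster, on a random smooth surface of dimension $k$. Let $s$ be the smoothness of the regression function and $\alpha$ that of the cluster shocks. Theorem 1 gives the minimax rate for arbitrary cluster sizes. Under weak balance, Theorem 2 reduces it to

$$
n^{-s/(2s+d)}+G^{-s/(2s+D)}+G^{-s/(d-k)},
$$

$$
D=d_\infty+\max_{0\le t\le1}\Big\{\sum_{a:\tau_a<\infty}\min(1,t\tau_a)-t(k+2\alpha)\Big\}.
$$

Here $\tau_a$ is the length of the Lie bracket of within-cluster directions needed to reach the $a$-th dimension, and $d_\infty$ counts the dimensions that are never reached. With Shimizu's two types of regressors, $D=d_{\rm cls}$.

Kernel estimators cannot converge faster than $G^{-s/(2s+d-k)}$ (Theorem 3). For the worker panel with $s=2$ and $\alpha=1$, this is $G^{-1/3}$. The minimax rate with large clusters is $G^{-4/9}$, because $D=1/2$.

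Brackets appear for the following reason. A change in the regression function is hard to detect if it resembles a smooth shock on every cluster. It must therefore spread along each cluster it touches, and then along the clusters that cross those. Such moves of length $r$ cover a distance $r^{\tau_a}$ in direction $a$. Our estimator exploits the same chains of within-cluster comparisons to cancel the shocks.

### Related literature

Lin and Carroll (2000) and Wang (2003) study efficiency with bounded clusters, where dependence affects only constants. Noack, Olma, and Rothe (2026) relax Shimizu's size conditions for local linear regression with one regressor. Jiang and Wang (2010) and Liebl (2019) analyze local linear smoothers with subject-level covariates. These papers concern particular estimators.

Minimax theory for repeated measurements goes back to Cai and Yuan (2011). Yan, Yao, and Zhou (2025) and Li (2026) treat several regressors that are independent within clusters. The closest result to Theorem 1 is by Cai, Chakraborty, and Vuursteen (2024). They allow arbitrary sizes and obtain the rate up to logarithms for one independent regressor with $\alpha=s$. We borrow their idea of weighting clusters differently at each resolution. In these random-design models $k=d$, so the geometry studied here is absent. Related mechanisms appear in Hall and Yatchew (2007), where derivative data lower the effective dimension, and in Jochmans and Weidner (2019), where connectivity governs the precision of fixed effects.

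Several of our tools are known. The estimator and its dual description follow Donoho (1994), Armstrong and Kolesár (2018), and Imbens and Wager (2019). The anisotropic boxes come from Nagel, Stein, and Wainger (1985), and we analyze them by the differential equation method of Tao and Wright (2003) and Street (2011). Lemma 2 is a relative of the Poincaré inequality of Jerison (1986), and Lemma 5 adapts the median-of-means device. The contributions here are the rate formulas and the proof that a finite sample of clusters supports the required chains of comparisons.

Section 2 describes the model. Section 3 gives the minimax rates, and Section 4 treats kernel estimators. Sections 5 and 6 cover tuning and inference. Section 7 works out examples, and Section 8 concludes. The proofs are in the Appendix.

## 2. Cluster sampling

We observe $(Y_{gj},X_{gj})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and $j\le n_g$, with nonrandom sizes $n_g\geq1$ and $n=\sum_gn_g$. Clusters are independent, and

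$$
Y_{gj}=m(X_{gj})+e_{gj}.
$$

Write $\mathbf X_g$ and $e_g$ for the regressors and errors of cluster $g$.

Fix $s\ge1$ and $\alpha>0$. Let $\|m\|_{C^s}$ be the sum of the sup norms of the partial derivatives of $m$ of orders $0,\dots,\lceil s\rceil-1$, plus the Hölder seminorms of exponent $s-\lceil s\rceil+1$ of the highest ones. Put $\mathcal F=\{m:\|m\|_{C^s}\le1\}$.

**Definition 1.** The class $\mathcal S$ consists of the covariance functions of centered random fields $U$ on $\mathbb R^d$ with two properties. First, $\mathbb EU(x)^2\le1$. Second, on every ball of radius $\varrho$ there is a polynomial $P$ of degree at most $\lfloor\alpha\rfloor$, with square-integrable random coefficients, such that $\mathbb E\{U(x)-P(x)\}^2\le\varrho^{2\alpha}$ throughout the ball.

**Assumption 1.** We have $m\in\mathcal F$ and $\mathbb E[e_g\mid\mathbf X_g]=0$. For some $\sigma_g\in\mathcal S$,

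$$
\operatorname{Var}(e_g\mid\mathbf X_g)\preceq\Sigma_g:=[\sigma_g(X_{gj},X_{gj'})]_{j,j'}+\mathrm{Id}.
$$

*Remark 1.* The unit bounds are normalizations. Random effects satisfy Definition 1 for every $\alpha$. A covariance function with bounded derivatives up to order two satisfies it, after scaling, with $\alpha=1$.

**Assumption 2.** Let $1\le k\le d$, and let $\mathcal N$ be an open neighborhood of a point $x_0$.

1. $X_{gj}=\gamma_g(T_{gj})$. The $\gamma_g$ are i.i.d. copies of a random smooth map $\gamma:[-1,2]^k\to\mathbb R^d$. The $T_{gj}$ are i.i.d. uniform on $[0,1]^k$ and independent of these maps.
2. Each derivative of $\gamma$ has a nonrandom bound, and $|\gamma(t)-\gamma(t')|\ge c|t-t'|$ for a nonrandom $c>0$.
3. On $\mathcal N$, $X=\gamma(T)$ has a density $f$ bounded away from zero and infinity.

Neither $\gamma_g$ nor $T_{gj}$ is observed. Let $\partial\gamma$ denote the $d\times k$ Jacobian.

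**Assumption 3.** There is a smooth field of $p$-dimensional subspaces $H(x)\subset\mathbb R^d$ on $\mathcal N$ such that:

1. The columns of $\partial\gamma(t)$ lie in $H(\gamma(t))$ whenever $\gamma(t)\in\mathcal N$.
2. For some nonnegative $\zeta\in C_c^\infty((0,1)^k)$, the matrix
$$A(x)=f(x)\,\mathbb E[\zeta(T)\,\partial\gamma(T)\partial\gamma(T)^\top\mid X=x]$$
has a continuously differentiable version of rank $p$ on $\mathcal N$.
3. Let $H^j(x)$ be the span at $x$ of the iterated Lie brackets of at most $j$ smooth vector fields with values in $H$. For each $j$, $\dim H^j(x)$ is constant on $\mathcal N$.

Here $[W,W']=(\partial W')W-(\partial W)W'$. Parts 1 and 2 say that $H(x)$ is spanned by the directions in which clusters pass through $x$. For any smooth $H$, part 3 holds locally on an open dense set. Define

$$
\tau_a=\min\{j:\dim H^j\ge a\},\qquad a=1,\dots,d,
$$

with $\min\emptyset=\infty$. Let $d_\infty$ be the number of infinite $\tau_a$.

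*Remark 2.* The two regressor types of Shimizu (2024) correspond to $\gamma_g(t)=(\Gamma_g(t),X_g^{(\rm cls)})$ with $k=p=d_{\rm ind}$. Our smooth parametrization does not cover every joint law that he allows. Conversely, his pairwise density assumption excludes crossing curves in $\mathbb R^d$ when $d\geq2$.

Throughout, $\mathcal X$ is a fixed, sufficiently small closed ball around $x_0$, and $G$ is sufficiently large. Constants $c,C>0$ may depend on $s$, $\alpha$, $\mathcal X$, the law of $\gamma$, and the constants in the assumptions. They do not otherwise depend on $G$ or the $n_g$.

## 3. Minimax linear estimator

For $w\in\mathbb R^n$ and a function $u$, write $w\cdot u=\sum_{g,j}w_{gj}u(X_{gj})$. Define

$$
\operatorname{Bias}_x(w)=\sup_{u\in\mathcal F}|u(x)-w\cdot u|,
$$

$$
S(w)^2=\sum_g\sup_{\sigma\in\mathcal S}\sum_{j,j'}w_{gj}w_{gj'}\sigma(X_{gj},X_{gj'})+\sum_{g,j}w_{gj}^2 .
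$$

For $\lambda\ge1$, let $\widehat w_\lambda(x)$ solve the strictly convex problem

$$
R_\lambda(x)^2=\min_w\{\operatorname{Bias}_x(w)^2+\lambda^2S(w)^2\}.\tag{1}
$$

Set $\widehat m_\lambda(x)=\sum_{g,j}\widehat w_{\lambda,gj}(x)Y_{gj}$ and $\widehat m=\widehat m_1$. The estimator uses only the data, the cluster labels, $s$, and $\alpha$.

Let $\mathcal R(\widetilde m)$ denote either $\sup\mathbb E\{\widetilde m(x_0)-m(x_0)\}^2$ or $\sup\mathbb E\int_{\mathcal X}(\widetilde m-m)^2$. The supremum is over Assumption 1, with the law of $\gamma$ held fixed. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all estimators. The results hold for both risks.

For $0<h\le r\le1$, with the convention $r^\infty=0$, put

$$
V(r,h)=\prod_{a=1}^d\max(r^{\tau_a},h),\qquad
q_g(r,h)=\min\{r^{-k},\,h^{2s}r^{-k-2\alpha},\,h^{2s}n_g\},
$$

$$
I(h)=\min_{h\le r\le1}V(r,h)\sum_{g=1}^Gq_g(r,h).\tag{2}
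$$

The quantity $Vq_g$ measures the information in cluster $g$ about a bump of height $h^s$ on a box of volume $V$. It is limited by the chance of meeting the box, by the cluster shock, and by individual noise.

**Theorem 1. (Minimax rate for arbitrary cluster sizes)** *Suppose that Assumptions 1–3 hold, and that $k<d$ or $\alpha\le s$. Then $I(h_n)=1$ has a unique solution $h_n$, and for every $\delta>0$,*

$$
c\,h_n^{2s}\le\mathcal R^*\le\mathcal R(\widehat m)\le C_\delta\,G^{\delta}h_n^{2s}.
$$

The rate has a closed form under the next condition. It restricts neither the growth of $n/G$ nor the ratio of the largest size to the smallest.

**Assumption 4.** For some $c>0$, at least $cG$ clusters have $n_g\ge cn/G$.

Define

$$
D(t)=d_\infty+\sum_{a:\tau_a<\infty}\min(1,t\tau_a)-t(k+2\alpha),\qquad D=\max_{0\le t\le1}D(t).\tag{3}
$$

**Theorem 2. (Effective number of cluster-level regressors)** *Suppose that Assumptions 1–4 hold. Let*

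$$
\epsilon_n=n^{-s/(2s+d)}+G^{-s/(2s+D)}+G^{-s/(d-k)},
$$

*where the last term is omitted if $k=d$. Then*

$$
c\,\epsilon_n^2\le\mathcal R^*\le\mathcal R(\widehat m)\le C\epsilon_n^2(\log G)^C .
$$

*The logarithmic factor can be deleted if*

$$
d-k<2s+D\quad\text{and}\quad D(t)\text{ has a unique maximizer.}\tag{4}
$$

*Remark 3.* The first part of (4) holds whenever $\alpha<s$, because $D\ge D(1)=d-k-2\alpha$. The second fails only when $k+2\alpha=\sum_{a:\tau_a\le j}\tau_a$ for some finite $j$, which excludes finitely many $\alpha$.

*Remark 4.* The lower bounds hold for every admissible design and use a single Gaussian error law. They remain valid if that law, the law of $\gamma$, and all $\gamma_g$ and $T_{gj}$ are known.

## 4. Kernel estimators

Consider an estimator $\sum w_{gj}Y_{gj}$ of $m(x_0)$ whose weights depend only on the regressors. We say that it is of *kernel type* if, with probability at least $1/2$,

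$$
\sum_{g,j}w_{gj}=1,\qquad |w_{gj}|\le\frac{C_0}{nb^d}\mathbf 1\{|X_{gj}-x_0|\le b\}.\tag{5}
$$

Here $C_0$ is fixed, and $b$ is any nonrandom bandwidth not exceeding the radius of $\mathcal X$. Nadaraya–Watson and local polynomial estimators with bounded, compactly supported kernels satisfy (5) whenever their normalized Gram matrix is bounded below.

**Theorem 3. (Suboptimality of kernel estimators)** *Suppose that Assumptions 2 and 3 hold.*

1. *Let $e_{gj}=U_g+\varepsilon_{gj}$, with standard normal components that are independent of each other and of the regressors. Every estimator of kernel type has maximal mean squared error over $\mathcal F$ at least $cG^{-2s/(2s+d-k)}$.*
2. *We have $D\le d-k$, with equality if and only if $p=k$. This holds if and only if, in suitable smooth coordinates near $x_0$, $d-k$ regressors are locally constant along every cluster.*

Suppose that $p>k$, that Assumption 4 holds, and that $n$ exceeds $G^{(2s+d)/(2s+d-k)}$ by a power of $G$. Then every kernel estimator misses the minimax rate by a power of $G$. Up to a change of variables, the two-type design is therefore the only one in which kernel estimators can remain optimal for all cluster sizes.

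## 5. Tuning parameter selection

The pair $(s,\alpha)$ can be chosen by holding out whole clusters, in the spirit of Rice and Silverman (1991). Rank the clusters by size. On those of odd rank, compute (1) for $M$ candidate pairs and truncate the estimates to $[-1,1]$. Call the results $\widetilde m_1,\dots,\widetilde m_M$. Let $\widehat\imath$ minimize

$$
\sum_{g\text{ of even rank}}\frac1{n_g}\sum_j\{Y_{gj}-\widetilde m_i(X_{gj})\}^2\,\mathbf 1\{X_{gj}\in\mathcal X\}.
$$

**Theorem 4. (Cross-validation)** *Suppose that Assumptions 1 and 2 hold. With $\|u\|_f^2=\int_{\mathcal X}u^2f$,*

$$
\mathbb E\|\widetilde m_{\widehat\imath}-m\|_f^2\le3\min_i\mathbb E\|\widetilde m_i-m\|_f^2+CM/G .
$$

The training half retains at least half of each sum in (2) and inherits Assumption 4. Our squared rates are all at least $1/G$. The integrated upper bounds of Theorems 1 and 2 therefore hold adaptively over any fixed finite list of pairs $(s,\alpha)$.

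## 6. Cluster-robust inference

Fix $\vartheta\in(0,1/3)$. With $w=\widehat w_1(x_0)$, our confidence interval is

$$
\widehat m(x_0)\pm\{\operatorname{Bias}_{x_0}(w)+\vartheta^{-1/2}S(w)\}.
$$

For a band, take a $1/G$-net of $\mathcal X$ with $N_G\le CG^d$ points and put $\lambda^2=2\log(2N_G/\vartheta)$. Let $x'$ be the net point nearest to $x$, and let $w=\widehat w_\lambda(x')$. The band at $x$ is

$$
\widehat m_\lambda(x')\pm\{\operatorname{Bias}_{x'}(w)+\lambda S(w)+1/G\}.
$$

**Theorem 5. (Honest intervals and bands)**

1. *Under Assumption 1 alone, the interval has conditional coverage at least $1-\vartheta$. The band has the same simultaneous coverage on $\mathcal X$ if also $\mathbb E[\exp(y^\top e_g)\mid\mathbf X_g]\le\exp(y^\top\Sigma_gy/2)$ for all $y$.*
2. *Under the conditions of Theorem 1, the expected length and the expected maximal width are at most $C_\delta G^\delta h_n^s$. Under the conditions of Theorem 2 and (4), they are at most $C\epsilon_n$ and $C\bar\epsilon_n$, respectively, where*
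$$\bar\epsilon_n=(\log G/n)^{s/(2s+d)}+(\log G/G)^{s/(2s+D)}.$$
3. *In these two settings, every interval with coverage $1-\vartheta$ over the model has worst-case expected length at least $ch_n^s$ and $c\epsilon_n$, respectively. In the second setting, if $D>0$, every such band has worst-case expected maximal width at least $c\bar\epsilon_n$.*

Shimizu (2024) lists honest and adaptive uniform bands as an open problem. Theorem 5 supplies honest bands of optimal width. They do not adapt to $(s,\alpha)$.

## 7. Illustration

Take $d=3$, $k=1$, $s=2$, and $\alpha=1$. Let $a\in\mathbb R^3$ have a smooth, compactly supported density that is positive on a large ball around $x_0$. Let $b,b'$ be bounded and nondegenerate, with $a,b,b'$ independent. The table gives minimax rates for equal and sufficiently large cluster sizes. Kernel estimators are no faster than $G^{-1/3}$ in every row.

| Regressors | $\gamma(t)$ | $(\tau_a)$ | $D$ | Rate |
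|---|---|---|---|---|
| Time, two cluster-level | $(a_1+t,\ a_2,\ a_3)$ | $(1,\infty,\infty)$ | $2$ | $G^{-1/3}$ |
| Time, trend, cluster-level | $(a_1+t,\ a_2+bt,\ a_3)$ | $(1,1,\infty)$ | $1$ | $G^{-2/5}$ |
| Time, flow, stock | $(a_1+t,\ a_2+bt,\ a_3+a_2t+bt^2/2)$ | $(1,1,2)$ | $1/2$ | $G^{-4/9}$ |
| Time, two trends | $(a_1+t,\ a_2+bt,\ a_3+b't)$ | $(1,1,1)$ | $0$ | $G^{-1/2}$, up to logarithms |

The second and third rows have the same $d$, $k$, and $p$, and differ only in a bracket. In the third row the velocity is $W_1+bW_2$, where $W_1=\partial_1+x_2\partial_3$ and $W_2=\partial_2$, and $[W_2,W_1]=\partial_3$. For general $\alpha$, this design has $D=\max\{2-2\alpha,\ 3/2-\alpha,\ 0\}$.

Longer brackets also matter. Adding a fourth regressor that accumulates the stock gives $(\tau_a)=(1,1,2,3)$ and

$$
D=\max\{3-2\alpha,\ 5/2-\alpha,\ 2-2\alpha/3,\ 0\}.
$$

Finally, take $\alpha\le s$ and Pareto sizes $n_g=\lceil(G/g)^{1/\mu}\rceil$ with $0<\mu<1$, which violate Assumption 4. For $1\le y\le G^{1/\mu}$, we have $\sum_g\min(y,n_g)\asymp Gy^{1-\mu}$. Theorem 1 then applies with $h_n\asymp G^{-1/(2s+D_\mu)}$, where $D_\mu$ is given by (3) with $k+2\alpha$ replaced by $(1-\mu)(k+2\alpha)$.

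## 8. Conclusion

The information in a clustered sample depends on the cluster sizes, the smoothness of the shocks, and the brackets of the within-cluster directions. Formula (2) combines the three, and the estimator (1) attains the resulting rate without estimating the geometry.

We have not removed the factor $G^\delta$ in Theorem 1, or the logarithms when (4) fails. Other open cases are unbalanced sizes with $k=d$ and $\alpha>s$, rough regressor paths, and points where the bracket dimensions jump.

## Appendix A. Proofs for main results

We first state six lemmas, which are proved in Appendix B. Put $\Lambda=\log G$.

Let $\mathcal N_j$ be the closed ball of radius $j\varrho_0$ around $x_0$, and let $\mathcal X=\mathcal N_1$. Choose $\varrho_0$ so small that $\mathcal N_6\subset\mathcal N$ carries a smooth frame $W_1,\dots,W_d$ of the following kind. The fields $W_1,\dots,W_p$ span $H$, and $W_a$ is an iterated bracket of $\tau_a$ of them whenever $\tau_a<\infty$. By Assumption 3(3),

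$$
[W_a,W_b]=\sum_{c:\ \tau_c\le\tau_a+\tau_b}\kappa_{ab}^cW_c\tag{6}
$$

with smooth coefficients. Fix a smooth $\chi$ with $0\le\chi\le1$ that equals one on $\mathcal N_1$ and is supported in $\mathcal N_2$. Write $\chi w=(\chi(X_{gj})w_{gj})_{g,j}$.

For $h,r\in(0,1]$, set

$$
\ell_a(r)=\max\{r^{\tau_a},\min(r,h)\},\qquad V(r)=\prod_a\ell_a(r),\qquad Z_a=\ell_a(r)W_a .
$$

Thus $V(r)=V(r,h)$ for $r\ge h$, and $V(r)=r^d$ for $r\le h$. Also $Z_a=rW_a$ for $a\le p$. When $r>h$, call $a$ *active* if $r^{\tau_a}>h$. Let $\Phi_{x,r}(z)$ be the time-one flow of $\sum_az_aZ_a$ starting from $x$.

**Lemma 1.** *There are an open cube $Q$ centered at zero and $\theta\in(0,1/2)$ such that the following hold uniformly in $x\in\mathcal N_4$, $h$, and $r$. Write $\Phi=\Phi_{x,r}$ and $B_{x,r}=\Phi(\theta\overline Q)$.*

1. *$\Phi$ is a diffeomorphism on $Q$, $|\det\partial\Phi|\asymp V(r)$, and $|\Phi(z)-x|\le\min(Cr,\varrho_0)$.*
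2. *$\partial_a\Phi=\sum_c\Theta_{ca}Z_c(\Phi)$, where $\Theta$, $\Theta^{-1}$, and each of their derivatives are bounded on $Q$.*
3. *If $a$ is active and $c$ is not, then $|\Theta_{ca}|\le C\iota(r)$ for a function $\iota$ with $\int_h^1\iota(r)\,dr/r\le1+d$.*
4. *$\mathbb P\{\gamma([0,1]^k)\cap B_{x,r}\ne\emptyset\}\le CV(r)/r^k$.*
5. *If $y\in\mathcal N_4$, $\rho\le r$, and $B_{y,\rho}$ meets $B_{x,r}$, then $B_{y,\rho}\subset\Phi_{x,r}(Q)$.*

Fix a smooth probability density $\varphi$ supported in $\theta Q$. Define

$$
\mathcal A_ru(x)=\int\varphi(z)u(\Phi_{x,r}(z))\,dz,\qquad\Omega_r(u)=\sup_{\mathcal N_4}|u-\mathcal A_ru| .
$$

Then $\Omega_r(u)\le Cr\operatorname{Lip}(u)$ and $\operatorname{Lip}(\mathcal A_ru)\le C\operatorname{Lip}(u)$ on $\mathcal N_4$. Below, "for all $u$" means for all bounded Lipschitz functions. For a function $\omega$ on $[0,1]^k$ that depends on $\gamma$, put

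$$
\langle\omega,u\rangle=\mathbb E\int\omega(t)u(\gamma(t))\,dt.
$$

**Lemma 2.** *For $x\in\mathcal N_3$ and $h<r\le1$, there are functions $\omega_r,\omega_r^*$, depending on $\gamma$ and bounded in absolute value by $CV(r)^{-1}\mathbf 1\{\gamma(t)\in B_{x,r}\}$, with the following properties. The function $\omega_r$ integrates to zero and is supported in $\operatorname{supp}\zeta$. For all $u$, we have $\mathcal A_ru(x)=\langle\omega_r^*,u\rangle$ and, for $h\le r'\le r''\le1$,*

$$
\Big|\mathcal A_{r'}u(x)-\mathcal A_{r''}u(x)-\int_{r'}^{r''}\langle\omega_r,u\rangle\frac{dr}r\Big|\le Ch\operatorname{Lip}(u).
$$

Let $c_0$ be the distance from $\operatorname{supp}\zeta$ to the boundary of $[0,1]^k$.

**Lemma 3.** *In the setting of Lemma 2, let $0<\rho\le r$ and $1\le L\le c_0/r$. Let $\pi$ be a nonrandom probability vector on the clusters. There are weights $w_r$ and variables $\Delta,\Delta'\ge0$ that involve only the clusters with $\pi_g>0$, through their $\gamma_g$ and $T_{gj}$, such that for all $u$,*

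$$
|w_r\cdot u-\langle\omega_r,u\rangle|\le\Delta\|u\|_\infty+\Delta'\,\Omega_\rho(u).
$$

*Moreover, $\mathbb E\Delta'\le C$ and*

$$
\mathbb E\Delta\le\frac CL+C\Big\{\sum_g\pi_g^2\,\frac{\rho^k+n_g^{-1}}{V(\rho)}\Big\}^{1/2},\qquad
\mathbb ES(\chi w_r)^2\le C\sum_g\pi_g^2\,\frac{(Lr)^{2\alpha}r^k+n_g^{-1}}{V(r)} .
$$

*The same holds for $\omega_r^*$ and some weights $w_r^*$, with $C/L$ deleted and $(Lr)^{2\alpha}$ replaced by one.*

These weights are only a proof device. They enter through the following duality.

**Lemma 4.** *Let $\mathcal V$ be the set of functions $v=\chi u$, with $u\in\mathcal F$, such that $|w\cdot v|\le\lambda S(\chi w)$ for every $w\in\mathbb R^n$. Then*

$$
\sup_{x\in\mathcal X}R_\lambda(x)\le\sup_{v\in\mathcal V}\|v\|_\infty\le1 .
$$

By the standard interpolation inequality for Hölder norms, every $v\in\mathcal V$ satisfies

$$
\operatorname{Lip}(v)\le C\|v\|_\infty/y+Cy^{s-1},\qquad0<y\le1.\tag{7}
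$$

**Lemma 5.** *Take $K=\lceil8(d+2)\Lambda\rceil$ disjoint groups of clusters. Let $\mathcal L$ be a linear functional, $N$ a seminorm, and $\varsigma>0$, all nonrandom. Suppose that each group yields weights $w$, supported on and determined by that group, such that with probability at least $3/4$,*

$$
|\mathcal Lu-w\cdot u|\le N(u)\ \text{ for all }u,\qquad S(\chi w)^2\le K\varsigma^2 .
$$

*Then, with probability at least $1-G^{-d-2}$, every $v\in\mathcal V$ satisfies $|\mathcal Lv|\le N(v)+2\lambda\varsigma$.*

**Lemma 6.** *There are a Gaussian error law satisfying Assumption 1 and constants $r_{\max},c_2>0$ such that the following hold for $h\le r\le r_{\max}$ and every estimator.*

1. *Suppose $V(r)\sum_gq_g(r,h)\le c_2$. Then, for some $m\in\mathcal F$, the error at $x_0$ is at least $ch^s$ with probability at least $1/3$. The maximal integrated risk is at least $ch^{2s}$.*
2. *Suppose $V(r)\le G^{-c_3}$ and $h^{2s}V(r)\sum_g\min(n_g,r^{-k-2\alpha})\le C_3\Lambda$, for fixed $c_3,C_3>0$. Then, for some $m\in\mathcal F$, the sup-norm error on $\mathcal X$ is at least $ch^s$ with probability at least $1/3$.*

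### A.1. Proof for Theorem 1

**Step 1: Properties of $I$.** There is $\beta>0$ such that

$$
I(yh)\le y^\beta I(h),\qquad0<y\le1.\tag{8}
$$

To see this, let $r$ attain the minimum in $I(h)$. If $\alpha\le s$, the first entry of $q_g$ is redundant, and keeping the same $r$ gives $\beta=2s$. If $\alpha>s$ and $k<d$, replace $r$ by $y^{s/\alpha}r\ge yh$. Then $r^kq_g$ does not increase, and $V/r^k$ is multiplied by at most $y^{(d-k)s/\alpha}$.

The function $I$ is continuous, and $Gh^{2s+d}\le I(h)\le Gh^{2s}$. Hence $h_n$ exists, is unique, and lies in $[G^{-1/(2s)},G^{-1/(2s+d)}]$.

**Step 2: Lower bound.** Take $h=yh_n$ and a minimizing $r$ in (2). Replacing $r$ by $\min(r,r_{\max})$ increases $V\sum_gq_g$ by at most a constant factor. By (8), Lemma 6(1) applies for a small constant $y$.

**Step 3: Weights.** Let $\bar\tau$ be the largest finite $\tau_a$, so that $V(r)/V(\rho)\le(r/\rho)^{d\bar\tau}$ for $\rho\le r$. Put $C_1=(2d\bar\tau+3)/\beta$. Fix an integer $J>\max(2C_1,2)$, and set $\eta=1/J$ and $h=h_n^{1-C_1\eta}$. Constants may now depend on $J$. By (8),

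$$
I(h)\ge h^{-(2d\bar\tau+3)\eta}.\tag{9}
$$

Since $h$ is at most a negative power of $G$, every positive power of $1/h$ dominates every power of $\Lambda$.

Sort the clusters by size and deal them cyclically into $K$ groups. For each $r\in[h,1]$, the group sums of $q_g=q_g(r,h)$ differ by at most $\max_gq_g\le r^{-k}$. Their total is at least $I(h)/V(r)\ge2Kr^{-k}$. Thus each group has at least a share $1/(2K)$ of the total.

Within a group, take $\pi_g$ proportional to $q_g$. We have $r^k+n_g^{-1}\le2/q_g$ and $r^{k+2\alpha}+n_g^{-1}\le2h^{2s}/q_g$. Therefore

$$
\sum_g\pi_g^2\frac{r^k+n_g^{-1}}{V(r)}\le\frac{4K}{I(h)},\qquad
\sum_g\pi_g^2\frac{r^{k+2\alpha}+n_g^{-1}}{V(r)}\le\frac{4Kh^{2s}}{I(h)} .\tag{10}
$$

Put $r_j=h^{j\eta}$ and $L=c_0h^{-\eta}$, and fix $x\in\mathcal N_3$. We use the following functionals and weights, applying Lemma 3 with $\rho=r_{j+2}$:

- For $j=0$, the functional $\mathcal A_{r_1}u(x)$ and the weights $w^*_{r_1}$.
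- For $1\le j<J$, the functional $\mathcal A_{r_{j+1}}u(x)-\mathcal A_{r_j}u(x)$ and the weights $\int_{r_{j+1}}^{r_j}w_r\,dr/r$.

In each case $r/\rho\le h^{-2\eta}$. By (9) and (10), at each scale $\mathbb E\Delta\le Ch^\eta$ and $\mathbb ES^2\le CKh^{2s-2\alpha\eta}$. For $j=0$, this uses $r_1^{-2\alpha}=h^{-2\alpha\eta}$.

Since $S$ is a norm, Lemma 2 and the inequalities of Minkowski and Markov verify the hypothesis of Lemma 5 with

$$
N(u)=C\Lambda\{h^\eta\|u\|_\infty+\Omega_{r_{j+2}}(u)+h\operatorname{Lip}(u)\},\qquad\varsigma=C\Lambda h^{s-\alpha\eta}.
$$

**Step 4: Induction over scales.** Apply Lemma 5 for all $j<J$ and all $x$ in an $h$-net of $\mathcal N_3$. The total failure probability is at most $CG^{-2}$. On the remaining event, take $v\in\mathcal V$ and put

$$
O_0=\|v\|_\infty,\qquad O_j=\Omega_{r_j}(v)\ \ (j\geq1),\qquad\mathcal E=h^\eta\|v\|_\infty+h\operatorname{Lip}(v)+h^{s-\alpha\eta}.
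$$

Passing from the net to $\mathcal N_3$ costs $Ch\operatorname{Lip}(v)$. Both $v$ and $\mathcal A_rv$ vanish on $\mathcal N_4\setminus\mathcal N_3$. Hence

$$
O_j\le O_{j+1}+C\Lambda(O_{j+2}+\mathcal E),\qquad0\le j<J.
$$

Since $r_J=h$, we have $O_J,O_{J+1}\le C\mathcal E$. Backward induction gives $\|v\|_\infty\le C\Lambda^J\mathcal E$.

Use (7) with $y=h^{1-\eta}$ and absorb the term $C\Lambda^Jh^\eta\|v\|_\infty$. This gives $\|v\|_\infty\le C\Lambda^Jh^{s-(s+\alpha)\eta}$. For large $J$, Lemma 4 now yields

$$
\mathbb E\sup_{\mathcal X}R_1^2\le C_\delta G^\delta h_n^{2s}.\tag{11}
$$

The conditional mean squared error of $\widehat m(x)$ is at most $R_1(x)^2$, which completes the proof. ∎

### A.2. Proof for Theorem 2

Let $t_*$ maximize $D(t)$. For $r=h^t$ with $0\le t\le1$,

$$
r^{k+2\alpha}/V(r)=h^{-D(t)}.\tag{12}
$$

**Lower bound.** Apply Lemma 6(1) with each of the following choices, for a small constant $c$:

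- $r=h=cn^{-1/(2s+d)}$, which gives $V\sum_gq_g\le nh^{2s+d}$.
- $h=cG^{-1/(2s+D)}$ and $r=\min(h^{t_*},r_{\max})$, which gives $V\sum_gq_g\le CGh^{2s+D}$.
- If $k<d$, $r=h=cG^{-1/(d-k)}$, which gives $V\sum_gq_g\le Gh^{d-k}$.

**Upper bound.** Let $\Xi=1$ if $t_*$ is unique, and $\Xi=\Lambda^{4\alpha+2}$ otherwise. For $1\le\lambda\le C\sqrt\Lambda$, put

$$
h=\max\big\{(\lambda^2/n)^{1/(2s+d)},\ (\lambda^2\Xi/G)^{1/(2s+D)},\ (\Lambda^{d+4}/G)^{1/(d-k)}\big\},
$$

omitting the last entry if $k=d$. We show that

$$
\mathbb E\sup_{\mathcal X}R_\lambda^2\le Ch^{2s}.\tag{13}
$$

With $\lambda=1$ this proves the theorem, since under (4) we have $\Xi=1$ and the third entry of $h$ is negligible.

By Assumption 4, there are $K$ disjoint groups, each containing at least $cG/K$ clusters, all of size at least $cn/G$. Within a group take $\pi$ uniform, and let $\rho=h/\Lambda$. For a large constant $L_0$, put

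$$
\bar r=c_0/L_0,\qquad r_*=h^{t_*},\qquad L(r)=\min\{L_0(1+|\log(r/r_*)|)^2,\ c_0/r\}.
$$

Then $\int_h^{\bar r}L(r)^{-1}dr/r\le3/L_0$. For $x\in\mathcal N_3$, use the weights

$$
w=w^*_{\bar r}+\int_h^{\bar r}w_r\,\frac{dr}r.
$$

Lemmas 2 and 3 give, for all $u$,

$$
|u(x)-w\cdot u|\le\bar\Delta\|u\|_\infty+C(1+\bar\Delta'/\Lambda)\,h\operatorname{Lip}(u),
$$

where $\mathbb E\bar\Delta'\le C\Lambda$ and

$$
\mathbb E\bar\Delta\le\frac C{L_0}+C\Lambda\Big\{\Lambda^{d+1}\Big(\frac1{Gh^{d-k}}+\frac1{nh^d}\Big)\Big\}^{1/2}\le\frac C{L_0}+C\Lambda^{-1/2}.
$$

These constants do not depend on $L_0$. Fix $L_0$ so that $\mathbb E\bar\Delta\le1/48$ for large $G$.

For the variance, we use three bounds. First, $V(\bar r)\ge ch^{d_\infty}\ge ch^D$. Second, $V(r)\ge rh^{d-1}$, so $\int_h^{\bar r}V(r)^{-1/2}dr/r\le Ch^{-d/2}$. Third,

$$
\int_h^{\bar r}L(r)^\alpha\{r^{k+2\alpha}/V(r)\}^{1/2}\frac{dr}r\le C\,\Xi^{1/2}h^{-D/2}.
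$$

If $t_*$ is not unique, the third bound follows from (12) and $L(r)\le C\Lambda^2$. If $t_*$ is unique, then $D(t)\le D-c|t-t_*|$ because $D(t)$ is concave and piecewise linear. The integral is then at most $Ch^{-D/2}\int_{\mathbb R}(1+|y|)^{2\alpha}e^{-c|y|}dy$.

Minkowski's inequality now gives

$$
\mathbb ES(\chi w)^2\le CK\Big(\frac1{nh^d}+\frac\Xi{Gh^D}\Big)\le CKh^{2s}/\lambda^2 .
$$

Apply Markov's inequality three times, each with failure probability $1/12$. Lemma 5 then applies with

$$
\mathcal Lu=u(x),\qquad N(u)=\tfrac14\|u\|_\infty+Ch\operatorname{Lip}(u),\qquad\varsigma=Ch^s/\lambda.
$$

Take a union bound over an $h$-net. With probability at least $1-CG^{-2}$, every $v\in\mathcal V$ satisfies

$$
\|v\|_\infty\le\tfrac14\|v\|_\infty+Ch\operatorname{Lip}(v)+Ch^s .
$$

Using (7) with $y$ a large constant multiple of $h$ gives $\|v\|_\infty\le Ch^s$. Lemma 4 yields (13). ∎

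### A.3. Proof for Theorem 3

(1) Suppose that $\gamma([0,1]^k)$ meets the ball of radius $b$ around $x_0$. Then a set of parameters of measure at least $cb^k$ maps into the ball of radius $2b$. So the number $N_b$ of clusters that meet the first ball has $\mathbb EN_b\le CGb^{d-k}$.

The expected number of observations within distance $yb$ of $x_0$ is at most $Cn(yb)^d$. Fix $y>0$ small. By Markov's inequality, three events hold together with probability at least $1/4$: (5) holds, $N_b\le CGb^{d-k}$, and the observations within $yb$ of $x_0$ have total absolute weight at most $1/2$.

On this event, a smooth bump of radius $yb$ and height $c(yb)^s$ causes conditional bias at least $c'b^s$. The conditional variance is at least $\sum_g(\sum_jw_{gj})^2\ge1/N_b$. The risk is therefore at least

$$
c\{b^{2s}+1/(Gb^{d-k})\}\ge cG^{-2s/(2s+d-k)}.
$$

(2) At least $k$ of the $\tau_a$ equal one, so $D(t)\le d-k-2\alpha t$. Also $D(0)=d_\infty\le d-p$. Thus $D\le d-k$, with strict inequality if $p>k$.

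If $p=k$, the cluster surfaces are integral manifolds of $H$, so $H^2=H$ along them. By Assumption 3(3), this holds throughout $\mathcal N$. Hence $D=d_\infty=d-k$, and the Frobenius theorem supplies the coordinates. Conversely, such coordinates force $\operatorname{rank}A\le k$. ∎

### A.4. Proof for Theorem 4

Condition on the training half. Put $u_i=(\widetilde m_i-m)\mathbf 1_{\mathcal X}$ and $\rho_i=\|u_i\|_f^2$. Up to scaling and a term free of $i$, the criterion is the average $\widehat\rho_i$, over validation clusters, of

$$
n_g^{-1}\sum_j\{u_i(X_{gj})^2-2e_{gj}u_i(X_{gj})\}.
$$

These terms are independent with mean $\rho_i$. By Jensen's inequality, each has second moment at most $C\rho_i$.

Let $\xi_i=(\widehat\rho_i-\rho_i)/\sqrt{\rho_i}$, with $\xi_i=0$ if $\rho_i=0$. Then $\mathbb E\xi_i^2\le C/G$ and $|\widehat\rho_i-\rho_i|\le(\rho_i+\xi_i^2)/2$. Hence $\rho_{\widehat\imath}\le3\min_i\rho_i+2\max_i\xi_i^2$. Take expectations. ∎

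### A.5. Proof for Theorem 5

(1) The conditional variance of $\sum w_{gj}e_{gj}$ is at most $S(w)^2$, so Chebyshev's inequality gives coverage of the interval. Under the exponential bound, this sum exceeds $\lambda S(w)$ in absolute value with conditional probability at most $2e^{-\lambda^2/2}=\vartheta/N_G$. A union bound and $\operatorname{Lip}(m)\le1$ give coverage of the band.

(2) The length is at most $CR_1(x_0)$, and the maximal width is at most $C\sup_{\mathcal X}R_\lambda+2/G$. Apply (11) with $R_\lambda\le\lambda R_1$, or apply (13).

(3) Treat the midpoint of an interval as an estimator. Use Lemma 6(1) with the choices of $h$ and $r$ in A.1 and A.2. For some $m$, with probability at least $1/3-\vartheta$, the interval covers while its midpoint errs by at least $ch^s$. Its length is then at least $2ch^s$.

For bands, argue in the same way with Lemma 6(2). Use $r=h=(\Lambda/n)^{1/(2s+d)}$, and then $h=(\Lambda/G)^{1/(2s+D)}$ with $r=\min(h^{t_*},r_{\max})$. In the latter case (12) gives $V(r)\le Ch^D$, which is at most $G^{-c_3}$ because $D>0$. ∎

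## Appendix B. Proofs for technical lemmas

### B.1. Proof for Lemma 1

Let $\Psi_x(y)$ be the time-one flow of $\sum_ay_aW_a$ from $x$. On a small cube $Q$ it is a diffeomorphism, and it and its inverse have bounded derivatives uniformly in $x$. Since $\Phi(z)=\Psi_x(\ell_1z_1,\dots,\ell_dz_d)$ and $\ell_a\le r$, part 1 follows.

If $\tau_c\le\tau_e+\tau_b$, then $\ell_e\ell_b\le\ell_c$. Indeed, either one factor equals $\min(r,h)\le\ell_c$, or the product is $r^{\tau_e+\tau_b}\le r^{\tau_c}$.

Put $F(t)=t\Theta(tz)$. Then

$$
\partial_t\{\Phi(tz)\}=\sum_bz_bZ_b,\qquad\partial_{z_a}\{\Phi(tz)\}=\sum_cF_{ca}Z_c,
$$

with the fields evaluated at $\Phi(tz)$. Equating mixed partial derivatives and using (6) gives

$$
\dot F=\mathrm{Id}+MF,\qquad F(0)=0,\qquad M_{ce}=\sum_bz_b\frac{\ell_e\ell_b}{\ell_c}\kappa_{eb}^c(\Phi(tz)).
$$

The matrix $M$ and its derivatives in $z$ are uniformly bounded. By Gronwall's inequality, so are $\Theta=F(1)$ and its derivatives. Also $|\det\Theta|=|\det\partial\Psi_x|/|\det(W_1,\dots,W_d)|\asymp1$. This proves part 2.

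For part 3, put $\iota(r)=r+\sum_{c\text{ inactive}}r^{\tau_c}/h$. Let $e$ be active and $c$ inactive. If $b$ is inactive, then $\ell_e\ell_b/\ell_c\le r$. If $b$ is active and $\kappa^c_{eb}\not\equiv0$, then $\ell_e\ell_b/\ell_c\le r^{\tau_c}/h$. Thus $|M_{ce}|\le C\iota(r)$.

The block of $F$ with inactive rows and active columns therefore solves a bounded linear system with zero initial value and forcing $O(\iota(r))$. So it is $O(\iota(r))$. The integral bound follows from $\int_0^{h^{1/\tau}}r^{\tau-1}dr/h=1/\tau$.

By part 2, a path in $\Phi(Q)$ with velocity $\sum_ay_aZ_a$ has speed at most $C|y|$ in the coordinates $z$. Hence there is $c>0$ with the following property: a path that starts in $\Phi(Q/2)$ and has $|y|\le c$ remains in $\Phi(Q)$ for two units of time.

Any two points of $B_{y,\rho}$ are joined through its center by two flow segments. Since $\ell_a(\rho)\le\ell_a(r)$, their coefficients are $O(\theta)$. This proves part 5 for small $\theta$.

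Finally, suppose that $\gamma(t_0)\in B_{x,r}$ with $t_0\in[0,1]^k$. By Assumption 3(1) and the same property, $\gamma(t)\in\Phi(Q)$ whenever $|t-t_0|\le c'r$. Thus $r^k$ times the probability in part 4 is at most $C\,\mathbb P\{X\in\Phi(Q)\}\le CV(r)$. ∎

### B.2. Proof for Lemma 2

The functional $\mathcal A_ru(x)$ integrates $u$ against a probability density $p_{x,r}\le C/V(r)$ supported in $B_{x,r}$. Take $\omega_r^*=(p_{x,r}/f)\circ\gamma$.

For the remaining claims, mollification allows us to assume that $u$ is smooth. Except at finitely many $r$, we have $r\partial_r\Phi=\sum_{a\text{ active}}\tau_az_a\partial_a\Phi$. Hence

$$
r\partial_r\mathcal A_ru(x)=\sum_c\int\phi_c(z)(Z_cu)(\Phi(z))\,dz,\qquad\phi_c=\varphi\sum_{a\text{ active}}\tau_az_a\Theta_{ca}.\tag{14}
$$

For inactive $c$, we have $Z_c=hW_c$, and the term is at most $C\iota(r)h\operatorname{Lip}(u)$ in absolute value. Its integral against $dr/r$ is at most $Ch\operatorname{Lip}(u)$.

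For active $c$, the field $Z_c=r^{\tau_c}W_c$ is an iterated bracket of $Z_1,\dots,Z_p$. It is therefore a signed sum of products of these operators. In the coordinates $z$, their coefficients have bounded derivatives by Lemma 1(2). Integrate by parts every factor except the one acting directly on $u$, and change variables to $y=\Phi(z)$. The active terms in (14) become

$$
\frac r{V(r)}\int\mathbf b(y)^\top\mathbf W(y)^\top\nabla u(y)\,dy,\qquad\mathbf W=(W_1,\dots,W_p).\tag{15}
$$

Here $\mathbf b$ is smooth, supported in $B_{x,r}$, and does not depend on $u$. It satisfies $|\mathbf b|\le C$ and $|W_a\mathbf b|=r^{-1}|Z_a\mathbf b|\le C/r$ for $a\le p$.

Where $\gamma(t)\in\mathcal N_5$, write $\partial\gamma(t)=\mathbf W(\gamma(t))\Upsilon(t)$. The $p\times k$ matrix $\Upsilon$ and its derivatives are bounded. By Assumption 3(2),

$$
A_0(y)=f(y)\,\mathbb E[\zeta(T)\Upsilon(T)\Upsilon(T)^\top\mid X=y]
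$$

is continuously differentiable and uniformly positive definite on $\mathcal N_5$. Define

$$
\xi(t)=\frac r{V(r)}\,\zeta(t)\,\Upsilon(t)^\top(A_0^{-1}\mathbf b)(\gamma(t)),\qquad\omega_r=\operatorname{div}\xi,
$$

with $\xi=0$ where $\gamma(t)\notin B_{x,r}$.

Differentiating $\mathbf b\circ\gamma$ involves only $W_1,\dots,W_p$, so $|\omega_r|\le C/V(r)$. Since $\xi$ has compact support, $\int\omega_r=0$. Finally, $\nabla(u\circ\gamma)=\Upsilon^\top\mathbf W^\top\nabla u$, so (15) equals

$$
\mathbb E\int\xi^\top\nabla(u\circ\gamma)\,dt=-\langle\omega_r,u\rangle .
$$

Integrating (14) against $dr/r$ completes the proof. ∎

### B.3. Proof for Lemma 3

Write $\omega$ for $\omega_r$ or $\omega_r^*$, and $\omega^{(g)}$ for its value at $\gamma_g$. By Lemma 2 and Assumption 2, its support has diameter at most $Cr$, and

$$
\mathbb E\|\omega\|_1\le C,\qquad\mathbb E\|\omega\|_2^2\le C/V(r),\qquad\|\omega\|_1^2\le Cr^k\|\omega\|_2^2.\tag{16}
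$$

**Step 1: Weights.** Put $\bar\alpha=\lceil\alpha\rceil$. Take a smooth function $\kappa$, supported in the unit ball of $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,\bar\alpha^2+\bar\alpha$. Let $\kappa_y=y^{-k}\kappa(\cdot/y)$.

For $\omega=\omega_r$, set $\widetilde\omega=\omega*\kappa_{Lr}$. For $\omega=\omega_r^*$, set $\widetilde\omega=0$. Put $\bar\omega=\omega-\widetilde\omega$ and

$$
w_{gj}=\pi_gn_g^{-1}\bar\omega^{(g)}(T_{gj}).
$$

In the first case, $\bar\omega$ is supported in $[0,1]^k$ and annihilates polynomials of degree at most $\bar\alpha^2+\bar\alpha$. Fix $t_0\in\operatorname{supp}\omega$; there is nothing to prove if the support is empty. Since $\int\omega=0$,

$$
\|\widetilde\omega\|_1\le\int|\omega(t)|\,\|\kappa_{Lr}(\cdot-t)-\kappa_{Lr}(\cdot-t_0)\|_1\,dt\le C\|\omega\|_1/L .
$$

Thus the part of $w$ that comes from $\widetilde\omega$ has expected $\ell^1$ norm at most $C/L$. We include that norm in $\Delta$. Young's inequality also gives $\|\bar\omega\|_i\le C\|\omega\|_i$ for $i=1,2$.

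**Step 2: Sampling error.** Let $\nu=\sum_{g,j}\pi_gn_g^{-1}\omega^{(g)}(T_{gj})\delta_{X_{gj}}$. Then $(\mathbb E\nu)u=\langle\omega,u\rangle$, and

$$
(\nu-\mathbb E\nu)u=(\nu-\mathbb E\nu)(u-\mathcal A_\rho u)+\int Fu,\qquad F=\int p_{y,\rho}\,d(\nu-\mathbb E\nu)(y).
$$

Take $\Delta'$ to be the sum of the total variations of $\nu$ and $\mathbb E\nu$, so that $\mathbb E\Delta'\le C$. Include $\|F\|_1$ in $\Delta$.

For fixed $y'$, the function $\phi(t)=\omega(t)p_{\gamma(t),\rho}(y')$ is supported on a set of measure at most $C\rho^k$. Given $\gamma$, its average over $n_g$ uniform points has second moment at most $(C\rho^k+n_g^{-1})\int\phi^2$. Use independence across clusters, integrate over $y'$, and apply (16) together with $\int p_{y,\rho}^2\le C/V(\rho)$. This gives

$$
\mathbb E\|F\|_2^2\le C\sum_g\pi_g^2\frac{\rho^k+n_g^{-1}}{V(\rho)V(r)} .
$$

By Lemma 1(5), $F$ is supported in $\Phi_{x,r}(Q)$, which has volume at most $CV(r)$. The Cauchy–Schwarz inequality gives the bound on $\mathbb E\Delta$.

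**Step 3: Variance.** The expectation of $\sum w_{gj}^2$ is at most $C\sum_g\pi_g^2/\{n_gV(r)\}$. For $\omega_r^*$, the shock term of cluster $g$ is at most $(\sum_j|w_{gj}|)^2$, and (16) finishes the proof.

For $\omega_r$, the support of $\bar\omega$ lies within distance $\varrho=CLr\le C$ of $t_0$. Let $U$ be any field as in Definition 1, defined on a separate probability space. Approximate it by a polynomial $P$ on the ball of radius $C\varrho$ around $\gamma(t_0)$. The polynomial $y\mapsto P(\gamma(t_0)+\varrho y)$ is bounded in $L^2$ on a fixed ball, so its coefficients are bounded in $L^2$.

Replace $\{\gamma(t)-\gamma(t_0)\}/\varrho$ and $\chi(\gamma(t))$ by their Taylor polynomials of degree $\bar\alpha$. With $z(t)=(t-t_0)/\varrho$, we obtain on the support of $\bar\omega$

$$
(\chi U)(\gamma(t))=\sum_{|i|\le\bar\alpha^2+\bar\alpha}c_i\,z(t)^i+\operatorname{rem}(t),\qquad\|c_i\|_{L^2}\le C,\quad\|\operatorname{rem}(t)\|_{L^2}\le C\varrho^\alpha,
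$$

where $i$ is a multi-index. Uniformly in $U$, the standard deviation contributed by the shock of cluster $g$ is therefore at most

$$
C\pi_g\Big\{\sum_i\Big|\frac1{n_g}\sum_j\bar\omega(T_{gj})z(T_{gj})^i\Big|+\frac{\varrho^\alpha}{n_g}\sum_j|\bar\omega(T_{gj})|\Big\}.
$$

Given $\gamma_g$, each average in the first sum has mean zero. The conditional second moment of the display is thus at most

$$
C\pi_g^2\big(\|\bar\omega\|_2^2/n_g+\varrho^{2\alpha}\|\bar\omega\|_1^2\big).
$$

Apply (16) and sum over $g$. ∎

### B.4. Proof for Lemma 4

Let $\mathcal K=\{y\in\mathbb R^n:w^\top y\le\lambda S(w)\text{ for all }w\}$. This set is compact, convex, and symmetric, with support function $\lambda S$. Therefore

$$
R_\lambda(x)\le\inf_w\{\operatorname{Bias}_x(w)+\lambda S(w)\}=\inf_w\max_{u\in\mathcal F,\,y\in\mathcal K}\{u(x)-w\cdot u+w^\top y\}.
$$

By the Arzelà–Ascoli theorem, the values of $u\in\mathcal F$ at $x$ and the sample points form a compact convex set. The minimax theorem allows us to exchange the infimum and the maximum.

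The inner infimum is then $-\infty$ unless $(u(X_{gj}))_{g,j}=y\in\mathcal K$. In that case $v=\chi u$ satisfies $|w\cdot v|=|(\chi w)\cdot u|\le\lambda S(\chi w)$ for all $w$. So $v\in\mathcal V$, and $u(x)=v(x)$. ∎

### B.5. Proof for Lemma 5

By Hoeffding's inequality, at least $K/2$ groups satisfy both inequalities with probability at least $1-e^{-K/8}$. Let $\bar w$ be the average of their weights. Then $|\mathcal Lu-\bar w\cdot u|\le N(u)$ for all $u$. Since $S^2$ is additive over clusters, $S(\chi\bar w)^2\le2\varsigma^2$. Now use the definition of $\mathcal V$. ∎

### B.6. Proof for Lemma 6

**Step 1: Error law.** Let $e_{gj}=U_g(X_{gj})+\varepsilon_{gj}$, with all components independent of each other and of the design. The $\varepsilon_{gj}$ are standard normal. The $U_g$ are stationary Gaussian fields with the Matérn spectral density $c(1+|\xi|^2)^{-\alpha-d/2}$.

On a ball of radius $\varrho$, let $P$ be the Taylor polynomial of degree $\lfloor\alpha\rfloor$ of the part of $U_g$ with frequencies $|\xi|\le1/\varrho$. The mean squared error is at most

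$$
Cc\int\min\{1,(\varrho|\xi|)^{2\lfloor\alpha\rfloor+2}\}\,|\xi|^{-2\alpha-d}\,d\xi\le Cc\,\varrho^{2\alpha}.
$$

So Assumption 1 holds for small $c$.

**Step 2: Perturbations.** Take $\psi\in C_c^\infty(\theta Q)$ with $0\le\psi\le\psi(0)=1$, and put

$$
u=u_x=c_1h^s\,\psi\circ\Phi_{x,r}^{-1}.
$$

Since every $\ell_a\ge h$, the derivatives of $u$ of order $i$ are $O(c_1h^{s-i})$. For small $c_1$, any sum of such functions with disjoint supports belongs to $\mathcal F$.

Along clusters, $u$ is much smoother. Derivatives of $u\circ\gamma$ involve only $W_a=Z_a/r$ with $a\le p$. By Lemma 1(2), those of order $i$ are $O(c_1h^sr^{-i})$.

Suppose that $\gamma(t_0)\in B_{x,r}$ for some $t_0\in[0,1]^k$. Project onto the tangent plane at $\gamma(t_0)$ and apply the inverse function theorem. This gives a map $\Pi$ with bounded derivatives, defined on a ball of fixed radius around $\gamma(t_0)$, such that $\Pi(\gamma(t))=t$ whenever $\gamma(t)$ lies in that ball. The last property uses Assumption 2(2).

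For small $r_{\max}$, let $\widetilde u$ be $u\circ\gamma\circ\Pi$ multiplied by a smooth cutoff at scale $Cr$ that equals one on $B_{x,r}$. Then $\widetilde u=u$ on the cluster. The function $\widetilde u$ is supported in a ball of radius $Cr$, and its derivatives of order $i$ are $O(c_1h^sr^{-i})$. By scaling, its Sobolev norm satisfies

$$
\|\widetilde u\|_{H^{\alpha+d/2}}\le Cc_1h^sr^{-\alpha}.
$$

**Step 3: Information.** Fourier inversion and the Cauchy–Schwarz inequality give, for every vector $y$,

$$
\Big\{\sum_jy_j\widetilde u(X_{gj})\Big\}^2\le C\|\widetilde u\|^2_{H^{\alpha+d/2}}\;y^\top\Sigma_gy .
$$

Let $\mathrm{KL}_g$ be the Kullback–Leibler divergence between regression functions $m$ and $m+u$ in cluster $g$, conditional on the design. It equals $\frac12\sup_{y\neq0}\{\sum_jy_ju(X_{gj})\}^2/y^\top\Sigma_gy$. Therefore

$$
\mathrm{KL}_g\le\min\Big\{Cc_1^2h^{2s}r^{-2\alpha},\ \tfrac12\sum_ju(X_{gj})^2\Big\},
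$$

and it vanishes unless the cluster meets $B_{x,r}$. By Lemma 1(4),

$$
\mathbb E\,\mathrm{KL}_g\le Cc_1^2h^{2s}V(r)\min(n_g,r^{-k-2\alpha}),\qquad\mathbb E\min(2,\mathrm{KL}_g)\le CV(r)\,q_g(r,h).\tag{17}
$$

The second quantity bounds the squared Hellinger distance for cluster $g$, and this distance is subadditive over independent clusters. Under the hypothesis of part 1 with $c_2$ small, the two sample laws are thus within $1/3$ in total variation. Taking $m=0$ and $x=x_0$ proves the pointwise claim.

**Step 4: Many perturbations.** Take a maximal family of disjoint boxes $B_{x_i,r}$ with centers in $\mathcal N_{1/2}$. For small $r_{\max}$ they lie in $\mathcal X$. By Lemma 1(5), the sets $\Phi_{x_i,r}(Q)$ cover $\mathcal N_{1/2}$, so the family has at least $c/V(r)$ members.

Each perturbation has $\int u_{x_i}^2\ge ch^{2s}V(r)$. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to all subset sums of the $u_{x_i}$, gives the integrated bound in part 1.

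For part 2, the $u_{x_i}$ are separated by $c_1h^s$ in sup norm, and there are at least $cG^{c_3}$ of them. By (17), each has divergence at most $Cc_1^2\Lambda$ from $m=0$. Fano's inequality gives the claim when $c_1$ is small. ∎

## References

Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Cai, T. T., Chakraborty, A., and Vuursteen, L. (2024). Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

Cai, T. T., and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Hall, P., and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *Annals of Statistics* 35.

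Imbens, G., and Wager, S. (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

Jerison, D. (1986). The Poincaré inequality for vector fields satisfying Hörmander's condition. *Duke Mathematical Journal* 53.

Jiang, C.-R., and Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *Annals of Statistics* 38.

Jochmans, K., and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *Journal of Multivariate Analysis* 170.

Lin, X., and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *Journal of the American Statistical Association* 95.

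Nagel, A., Stein, E. M., and Wainger, S. (1985). Balls and metrics defined by vector fields I: Basic properties. *Acta Mathematica* 155.

Noack, C., Olma, T., and Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

Rice, J. A., and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *Journal of the Royal Statistical Society B* 53.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Street, B. (2011). Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Revista Matemática Iberoamericana* 27.

Tao, T., and Wright, J. (2003). $L^p$ improving bounds for averages along curves. *Journal of the American Mathematical Society* 16.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90.

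Yan, S., Yao, F., and Zhou, H. (2025). Deep regression for repeated measurements. *Journal of the American Statistical Association*.
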